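# SECOND-ORDER EFFICIENT ESTIMATION OF THE TIME OF A SMALL CHANGE BETWEEN UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $n$ independent observations have a continuous distribution $F$ up to an unknown time, away from the ends of the sample, and a distribution $G$ afterwards. Both are unknown, and $dG/dF=1+\eta h(F)$ with $\eta\to0$ and $n\eta^2\to\infty$. To first order, ignorance of the distributions is known to cost nothing. We find the second-order cost under quadratic loss. For $h$ in a Sobolev ball of order $s\in(1/2,1]$ and of norm at least one, the relative excess risk over the Pitman estimator is twice the relative risk of estimating $h$ from two labelled samples. This holds up to factors $1+o(1)$ in the risk and the sample sizes, and an additive term $(n\eta^2)^{-s+o(1)}$. Over Sobolev classes of any order $\beta>1/2$, the minimax excess risk is asymptotically twice Pinsker's bound. One rank estimator attains this value for all these classes, without knowing the size or approximate time of the change. It remains first-order efficient for every regular parametric family through $F$.

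*AMS subject classifications.* 62G05, 62G20, 62C20.

*Key words and phrases.* Change point, second-order efficiency, Pitman estimator, Pinsker's constant.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent real random variables. The first $\tau$ have a continuous distribution function $F$, and the others have distribution function $G$, where

$$\frac{dG}{dF}=1+\eta\,h\circ F,\qquad \int_0^1h(u)\,du=0.\tag{1}$$

We let $\eta=\eta_n\to0$ and $N=n\eta^2\to\infty$, and keep $\tau/n$ away from 0 and 1.

If $F$ and $G$ were known, one would use the Pitman estimator $\tau^*$. This is the mean of the posterior $\pi^*$ for the uniform prior on $\{0,\dots,n\}$. We measure an estimator $\hat\tau$ by its *regret*

$$\Delta(\hat\tau)=\|h\|^2\left\{\frac{E(\hat\tau-\tau)^2}{E(\tau^*-\tau)^2}-1\right\},$$

where $\|\cdot\|$ is the norm of $L_2[0,1]$.

For known distributions, see Hinkley (1970) and Ibragimov and Has'minskii (1981). Carlstein (1988) and Dümbgen (1991) studied estimators based on empirical distribution functions. The closest result to ours is that of Ritov (1990). Given the approximate time of the change, he constructed an estimator that is asymptotically equivalent to the efficient one when $G$ approaches $F$ along an unknown regular family. Later work gives rates of localization [Fischer and Picard (2020), Madrid Padilla, Yu, Wang and Rinaldo (2021), Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)], limit laws [Ghoshal, Dawn, Roy and Ghosh (2026)] and confidence intervals from learned likelihood ratios [Hore and Ramdas (2026)]. These are first-order results. We know of none that says how fast the regret can tend to zero.

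In regular semiparametric models, this question was answered by Golubev and Härdle (2000) for partial linear regression. Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007) answered it for the shift of a smooth signal. Dalalyan, Golubev and Tsybakov suggested that the second-order term should in general reflect the integrated squared error of estimating the score, and we follow their formulation. The change point model, however, is not locally asymptotically normal, and its efficient estimator is not asymptotically linear.

Our answer is as follows. Let $h_j$ be the cosine coefficients of $h$. For $\beta>1/2$ and $L>0$, let $\mathcal H(\beta,L)$ consist of the functions with mean zero, $\|h\|\ge1$ and $\sum j^{2\beta}h_j^2\le1+L$. Then, for each $\theta\in(0,1)$,

$$\inf_{\hat\tau}\sup\Delta(\hat\tau)=(2+o(1))\,r_n,\qquad r_n=\{L(2\beta+1)\}^{\frac1{2\beta+1}}\left\{\frac{\beta}{(\beta+1)\,\theta(1-\theta)N}\right\}^{\frac{2\beta}{2\beta+1}}.\tag{2}$$

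The supremum is over all continuous $F$, all $h\in\mathcal H(\beta,L)$ and all $\tau$ with $|\tau/n-\theta|\le1/\log N$. The quantity $r_n$ is the bound of Pinsker (1980). The convergence $N\to\infty$ may be arbitrarily slow.

Section 2 obtains the factor 2 from the limit experiment. Section 3 expands the Pitman estimator as a function of the likelihood ratio that it uses. Section 4 converts any estimator of $h$ into an estimator of $\tau$, and conversely, with the factor 2 in both directions (Propositions 2 and 3). Section 5 proves (2) with an estimator that uses none of $\eta,\theta,\beta,L$ (Proposition 4). It also shows that this estimator is first-order efficient for every regular family through a continuous $F$, with no smoothness condition (Proposition 5).

**2. The limit experiment.** Put $\varphi_j(u)=\sqrt2\cos(\pi ju)$ and $h_j=\langle h,\varphi_j\rangle$ for $j\ge1$. Fix $s\in(1/2,1]$ and $A\ge1$. The following are in force unless we say otherwise.

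ASSUMPTION 1. $F$ is continuous, (1) holds, and $h$ belongs to
$$\mathcal S=\Big\{h:\ \langle h,1\rangle=0,\ \|h\|\ge1,\ \sum j^{2s}h_j^2\le A^2\Big\}.$$

ASSUMPTION 2. $\eta>0$, $\eta\to0$ and $N=n\eta^2\to\infty$.

ASSUMPTION 3. $\tau/n$ stays in a fixed compact subset of $(0,1)$.

The condition $\|h\|\ge1$ makes $\eta$ the order of magnitude of the change. Since $s>1/2$, both $\sum|h_j|$ and $\|h\|_\infty$ are bounded on $\mathcal S$.

Let $q$ be an integer with $q=\log N+O(1)$, and put

$$J=\lceil e^{\sqrt q}\rceil,\quad K=\lfloor e^{q/2}/J^2\rfloor,\quad b=e^{-q^{1/3}},\quad \bar\eta=(e^q/n)^{1/2},\quad m=\lceil q^2/\eta^2\rceil .$$

Thus $\bar\eta\asymp\eta$, $K^2J^4\asymp N$ and $K=N^{1/2-o(1)}$. For all $r,c>0$ we have $q^rb\to0$ and $q^rJ^{-c}=o(b)$.

All bounds are for large $n$. The constants $c,C>0$ and the $o(\cdot)$ terms are uniform in $F,h,\tau$ and in the estimators considered. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$; an example is $e^{-cq^2}$. We write $\varepsilon_n$ for nonrandom remainders of order $N^{-s+o(1)}$, and $\|Y\|_r=(E|Y|^r)^{1/r}$ for a random variable $Y$.

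In this section and the next, the observations form a sequence $(X_i)_{i\in\mathbb Z}$ with law $F$ for $i\le0$ and $G$ for $i\ge1$. For a function $\psi$, let

$$S_t(\psi)=-\sum_{0<i\le t}\psi(X_i)\quad(t\ge0),\qquad S_t(\psi)=\sum_{t<i\le0}\psi(X_i)\quad(t<0).$$

For an interval $I\subset\mathbb Z$, let $\pi^I(\psi)$ be the probability on $I$ proportional to $e^{S_t(\psi)}$, and let $T_I(\psi)$ be its mean. Write $T=T_{\mathbb Z}$ and $T_m=T_{[-m,m]}$.

For a function $v$ on $[0,1]$, put $\psi_v=\log(1+\eta\,v\circ F)$. Then $S_t(\psi_h)$ is the log-likelihood ratio of a change at $t$ to a change at 0. Let $R=ET(\psi_h)^2$.

LEMMA 1. *Suppose that $\|\psi\|_\infty\le1$, that $\int\psi^2d(F+G)\le C\eta^2$, and that $-\int\psi\,dF$ and $\int\psi\,dG$ lie in $[c\eta^2,C\eta^2]$. For $1\le r<\infty$, $x\ge0$ and $I\supset[-m,m]$,*

$$\Big\|\sum_{\eta^2|t|\ge x}(1+\eta^2|t|)\,\pi^I_t(\psi)\Big\|_r\le C_re^{-c_rx}.\tag{3}$$

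*In particular, $\eta^2\|T_I(\psi)\|_r$ is bounded and $\eta^2\|T_I(\psi)-T_m(\psi)\|_r$ is negligible.*

PROOF. Let $\xi$ be a step of either of the two random walks that form $S_t$. For $|\lambda|\le1$,
$$Ee^{\lambda\xi}\le1+\lambda E\xi+\lambda^2E\xi^2 .$$
Hence, for small fixed $\lambda,c>0$, the process $\exp\{\lambda(S_t+c\eta^2|t|)\}$ is a supermartingale in each direction. Also, $e^{-S_t}$, $0\le t\le\eta^{-2}$, is a submartingale with bounded mean. By the maximal inequalities,
$$V=\sup_t(S_t+c\eta^2|t|)+\max_{0\le t\le\eta^{-2}}(-S_t)$$
satisfies $P(V>x)\le Ce^{-cx}$.

Now $\pi_t^I\le\eta^2e^{V-c\eta^2|t|}$, so $\pi^I(\eta^2|t|\ge x)\le\min(1,Ce^{V-cx})$. Splitting on the event $V\le cx/2$ shows that the $L_r$ norm of this variable decreases exponentially in $x$. Summation over shells of unit width gives (3). Finally,
$$|T_I-T_m|=\Big|\sum_{|t|>m}(t-T_m)\pi_t^I\Big|\le2\sum_{|t|>m}|t|\pi_t^I,$$
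and (3) applies with $x=q^2$. □

A statistic is *equivariant* if shifting the sequence by $t$ shifts its value by $t$. The next lemma is the classical optimality property of the Pitman estimator.

LEMMA 2. *If $T'$ is equivariant and square integrable, then $ET'^2=R+E\{T'-T(\psi_h)\}^2$.*

PROOF. Let $\pi=\pi^{\mathbb Z}(\psi_h)$, and let $E_t$ refer to a change at $t$. The corresponding law has density $\pi_t/\pi_0$ with respect to the law for a change at 0. The difference $D=T'-T(\psi_h)$ is shift invariant. Therefore
$$E_0(\pi_tD)=E_t(\pi_0D)=E_0(\pi_{-t}D).$$
Multiply by $t$ and sum; absolute convergence follows from (3). The result is $E\{T(\psi_h)D\}=0$. □

For the rest of this section and the next, $\pi=\pi^{[-m,m]}(\psi_h)$. For $-m<i\le m$, define

$$\kappa_i=\operatorname{Cov}_\pi(t,1\{t\ge i\}),\qquad w_i=E_\pi\big(|t|1\{|t|\ge|i|\}\big)+E_\pi|t|\cdot\pi(|t|\ge|i|).$$

For $i\le0$ we use the form $\kappa_i=-\operatorname{Cov}_\pi(t,1\{t<i\})$. This shows that $|\kappa_i|\le w_i$ for all $i$. By (3),

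$$\|w_i\|_r\le C_r\eta^{-2}e^{-c_r\eta^2|i|}.\tag{4}$$

LEMMA 3. *Let $\delta=\eta\|h\|$. There is a universal constant $R_\infty\in(0,\infty)$ such that*
$$\delta^4R\to R_\infty,\qquad \delta^6\sum_iE\kappa_i^2\to2R_\infty .$$

PROOF. Consider any sequence of parameters. The steps of $S_t(\psi_h)$ are $O(\eta)$, with mean $-(1+o(1))\delta^2/2$ and variance $(1+o(1))\delta^2$. By Donsker's theorem, $S_{\lfloor u/\delta^2\rfloor}$ converges weakly on compact sets to $Z_u=W_u-|u|/2$, where $W$ is a two-sided Brownian motion. Let $\Pi$ have density proportional to $e^{Z_u}$, and let $T^0$ be its mean.

If we restrict to $|t|\le x/\delta^2$, then $\delta^4T^2$ and $\delta^6\sum\kappa_i^2$ are, up to $o(1)$, bounded continuous functionals of the rescaled walk. By (3) and (4), the effect of this restriction on the expectations vanishes as $x\to\infty$, uniformly in $n$. The proof of Lemma 1 gives the same bounds for $\Pi$. Hence the two limits exist and equal
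$$R_\infty=E(T^0)^2,\qquad \kappa=E\int\operatorname{Cov}_\Pi(u,1\{u\ge x\})^2\,dx .$$

It remains to show that $\kappa=2R_\infty$. Take an independent two-sided Brownian motion $W'$. For $|\alpha|\le1$, put
$$Z^\alpha=Z\cos^2\alpha+W'\sin\alpha\cos\alpha,$$
and define $\Pi^\alpha$ and $T^\alpha$ from $Z^\alpha$ in the same way. The process $Z^\alpha$ has the law of $u\mapsto Z_{u\cos^2\alpha}$. Thus $E(T^\alpha)^2=R_\infty\cos^{-4}\alpha$.

Moving the change in the drift of $Z$ from 0 to $t$ multiplies the law of $(Z,W')$ by $e^{Z_t}$. Moreover, $T^\alpha$ is an equivariant function of the increments of $(Z,W')$. The proof of Lemma 2, with integrals in place of sums, therefore gives

$$E(T^\alpha-T^0)^2=R_\infty(\cos^{-4}\alpha-1)=2R_\infty\alpha^2+O(\alpha^4).\tag{5}$$

On the other hand, $dT^\alpha/d\alpha=\operatorname{Cov}_{\Pi^\alpha}(u,\partial_\alpha Z_u^\alpha)$. Here $|\partial_\alpha Z^\alpha_u|\le C(V'+|u|)$, where $V'=\sup_u(|W_u|+|W_u'|-|u|)$ has an exponential tail. The derivative is therefore bounded in $L_4$, uniformly in $\alpha$. It follows that, in $L_2$ as $\alpha\to0$,
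$$\frac{T^\alpha-T^0}{\alpha}\to\operatorname{Cov}_\Pi(u,W'_u)=\int\operatorname{Cov}_\Pi(u,1\{u\ge x\})\,dW'_x .$$
The limit has second moment $\kappa$. Comparison with (5) completes the proof. □

The value $R_\infty=16\zeta(3)$ [Rubin and Song (1995)] will not be needed. The identity $\kappa=2R_\infty$ is akin to the formula for the derivative of the minimum mean square error in Gaussian noise [Guo, Wu, Shamai and Verdú (2011)].

By Lemmas 1 and 3, $R\asymp\eta^{-4}$, and $E(\tau^*-\tau)^2/R-1$ is negligible. We may restrict estimators to $[0,n]$, and $n^2/R\le CN^2$. We may therefore use $R$ as the denominator in $\Delta$, and ignore events of negligible probability.

**3. Equivariant estimators.** Call a function $v$ on $[0,1]$ *admissible* if
$$\|v-h\|_\infty\le Cb,\qquad|\langle v,1\rangle|\le C\eta b .$$
For such $v$, both $-\int\psi_v\,dF$ and $\int\psi_v\,dG$ equal $(1+o(1))\delta^2/2$, so Lemma 1 applies. The estimator $T(\psi_v)$ is equivariant. By Lemma 2, its excess risk is its squared distance from $T(\psi_h)$.

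We now compute such distances. Put
$$Y(v)=\|h\|R^{-1/2}\,T_m(\psi_v).$$

PROPOSITION 1. *Let $v$ and $v'$ be admissible, $d=v'-v$, and $\rho>0$.*

*(a) If $\|d\|\le C\rho$ and $|\langle d,1\rangle|\le C\eta\rho$, then $\|Y(v')-Y(v)\|_2\le Cq^4\rho$.*

*(b) If, in addition,*
$$\|d\|_\infty\le CK^{1/2}\rho,\qquad|\langle d,1\rangle|\le C\eta b\rho,\qquad|\langle d,h\rangle|\le Cb\rho,\tag{6}$$
*then $\|Y(v')-Y(v)\|_4\le Cq^4K^{1/4}\rho$ and*
$$E\{Y(v')-Y(v)\}^2=2\|d\|^2+o(\rho^2).$$

PROOF. Let $g=\psi_{v'}-\psi_v$ and $g_i=g(X_i)$. As a function of $u=F(x)$,

$$g=\eta d-\eta^2hd+O\big((b+\eta)\eta^2|d|\big).\tag{7}$$

On either side of the change, therefore, $|Eg_i|\le C\eta^2\rho$ and $Eg_i^2=(1+O(\eta))\eta^2\|d\|^2$. Under (6), also $Eg_i^4\le C\eta^4K\rho^4$.

Let $M=\max_{|t|\le m}|S_t(g)|$. Doob's inequality, applied to the centered sums, gives $\|M\|_2\le Cq^2\rho$. Under (6) it gives $\|M\|_4\le Cq^2K^{1/4}\rho$. With $\pi^\lambda=\pi^{[-m,m]}(\psi_v+\lambda g)$,

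$$T_m(\psi_{v'})-T_m(\psi_v)=\int_0^1\operatorname{Cov}_{\pi^\lambda}(t,S_t(g))\,d\lambda .\tag{8}$$

The right side is at most $mM$ in absolute value, and $\|h\|R^{-1/2}m\le Cq^2$. This proves (a) and the first claim of (b).

Next we replace $\pi^\lambda$ by $\pi$. Let $M'$ be the maximum of $|S_t(\psi_v-\psi_h)|$ and $|S_t(\psi_{v'}-\psi_h)|$ over $|t|\le m$. The summands are $O(\eta b)$ and have means $O(\eta^2b)$. By Hoeffding's maximal inequality, $P(M'>Cbq^2)$ is negligible.

Since $e^{-2M'}\le\pi_t^\lambda/\pi_t\le e^{2M'}$, the right side of (8) differs from
$$\ell=\operatorname{Cov}_\pi(t,S_t(g))=-\sum_{-m<i\le m}\kappa_ig_i$$
by at most $CmM(bq^2+1\{M'>Cbq^2\})$. After multiplication by $\eta^2$, this error has $L_2$ norm at most
$$Cbq^6\rho+Cq^4K^{1/4}\rho\,P(M'>Cbq^2)^{1/4}=o(\rho).$$

It remains to compute $E\ell^2$. The difficulty is that the $\kappa_i$ and the $g_i$ depend on the same observations. Put $z_i=\psi_h(X_i)$, which is $O(\eta)$. By (6) and (7),

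$$\gamma:=\max_i\big\{|Eg_i|+|Ez_ig_i|+Ez_i^2|g_i|\big\}=o(\eta^2\rho).$$

Taylor's formula then gives, for $f\in C^2[-1,1]$,

$$|Ef(z_i)g_i|\le\gamma\max_{k\le2}\|f^{(k)}\|_\infty .\tag{9}$$

Regard $\pi$, $\kappa_i$ and $w_i$ as functions of the vector $(z_l)$. For any function $\phi$ of $t$,
$$\partial E_\pi\phi/\partial z_l=-\operatorname{Cov}_\pi(\phi,1\{t\ge l\}).$$
Hence every partial derivative of $E_\pi\phi$ of order at most four is bounded by $CE_\pi|\phi|$. Every such derivative of $\kappa_i$ is thus bounded by $Cw_i$. Moving two of the coordinates within $[-1,1]$ changes each $\pi_t$, and hence each $w_i$, by a bounded factor.

For $i\ne j$, condition on all observations except $X_i$ and $X_j$. Apply (9) to $\kappa_i\kappa_j$, first in $z_i$ and then in $z_j$. This gives
$$|E\kappa_i\kappa_jg_ig_j|\le C\gamma^2Ew_iw_j .$$
By (4), $\sum\|w_i\|_2\le C\eta^{-4}$. The terms with $i\ne j$ therefore contribute $o(\eta^{-4}\rho^2)$ in total.

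For $i=j$, setting $z_i=0$ changes $\kappa_i^2$ by at most $C\eta w_i^2$. Here $w_i$ may also be evaluated at $z_i=0$, and is then independent of $X_i$. Hence
$$E\kappa_i^2g_i^2=\{E\kappa_i^2+O(\eta)Ew_i^2\}Eg_i^2 .$$
Since $\sum Ew_i^2\le C\eta^{-6}$, Lemma 3 yields
$$E\ell^2=\eta^2\|d\|^2\sum_iE\kappa_i^2+o(\eta^{-4}\rho^2)=\frac R{\|h\|^2}\big\{2\|d\|^2+o(\rho^2)\big\}.\qquad\square$$

**4. Unknown distributions.** Suppose we have independent samples from $F$ and $G$, each of size at least $cn$. Let $\mathbb F$ and $\mathbb G$ be their empirical distribution functions. Almost surely $\mathbb F=\Gamma\circ F$, where $\Gamma$ is the empirical distribution function of a uniform sample.

We use the rank statistics
$$y_j=\int\varphi_j(\mathbb F)\,d\mathbb G .$$
For rank estimation of the score in two samples, see Behnen, Neuhaus and Ruymgaart (1983). Define the compact convex set

$$\mathcal P=\Big\{p=\sum_{j=1}^Kp_j\varphi_j:\ \ \eta p_j=y_j\ \text{ for }j\le J,\quad\sum_{J<j\le K}|\eta p_j|\le\bar\eta b\Big\}.$$

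Fixing the low frequencies makes differences of members of $\mathcal P$ almost orthogonal to $h$, as (6) requires.

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $P(\|\mathbb F-F\|_\infty>x)\le2e^{-2lx^2}$ for a sample of size $l$ [Massart (1990)]. Hence the event
$$\mathcal E=\{\|\mathbb F-F\|_\infty\le qn^{-1/2},\ \|\mathbb G-G\|_\infty\le qn^{-1/2}\}$$
fails with negligible probability. In the next lemma the two samples are held fixed, and $Y$ is computed from an independent sequence.

LEMMA 4. *On $\mathcal E$, every $p\in\mathcal P$ has $\sum|p_j|\le C$, and $p\circ\Gamma$ is admissible. Uniformly in $p,\tilde p\in\mathcal P$,*

$$\|Y(p\circ\Gamma)-Y(\tilde p\circ\Gamma)\|_2=(\sqrt2+o(1))\|p-\tilde p\|,\tag{10}$$

$$\|Y(p\circ\Gamma)-Y(\tilde p\circ\Gamma)\|_4\le Cq^4K^{1/4}\|p-\tilde p\|.\tag{11}$$

*Moreover, some $p^*\in\mathcal P$ satisfies*

$$\|p^*-h\|\le CK^{-s},\qquad\|Y(p^*\circ\Gamma)-Y(h)\|_2\le Cq^4K^{-s}.\tag{12}$$

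PROOF. Let $f\in C^1[0,1]$, and let $\Gamma$ be any measurable map of $[0,1]$ into itself with $|\Gamma(u)-u|\le\nu$. By the Cauchy–Schwarz inequality,
$$|f(\Gamma(u))-f(u)|^2\le\nu\int_{|x-u|\le\nu}f'(x)^2dx.$$
Integration gives

$$\|f\circ\Gamma-f\|\le2\nu\|f'\|.\tag{13}$$

On $\mathcal E$ we may take $\nu=qn^{-1/2}$, and then $\nu K\le C\eta b$. Consequently,

$$\|f\circ\Gamma-f\|\le C\eta b\|f\|,\qquad f\in\operatorname{span}(\varphi_1,\dots,\varphi_K).\tag{14}$$

The Lipschitz constant and the total variation of $\varphi_j$ are $O(j)$. Thus, on $\mathcal E$,

$$\Big|y_j-\int\varphi_j(F)\,dG\Big|\le Cj\nu .\tag{15}$$

The integral equals $\eta h_j$. So the vector $(y_j/\eta-h_j)_{j\le J}$ has $\ell_2$ norm $O(1/K)$ and $\ell_1$ norm $o(b)$. Also $\sum_{j>J}|h_j|\le CJ^{1/2-s}=o(b)$. It follows that $\sum_j|p_j-h_j|\le Cb$ for $p\in\mathcal P$, and that
$$\|h\circ\Gamma-h\|_\infty\le CJ\nu+o(b)=o(b).$$
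Together with (14), this proves the first sentence of the lemma.

Let $f=p-\tilde p$, $\rho=\|f\|$ and $d=f\circ\Gamma$. Only frequencies in $(J,K]$ occur in $f$. Hence
$$\|f\|_\infty\le(2K)^{1/2}\rho,\qquad\langle f,1\rangle=0,\qquad|\langle f,h\rangle|\le b\rho .$$
By (14), $d$ satisfies (6), and $\|d\|=(1+o(1))\rho$. Proposition 1(b) gives (10) and (11).

Finally, let $p^*\in\mathcal P$ have coefficients $h_j$ for $J<j\le K$. Then $\|p^*-h\|\le CK^{-s}$ and $\|(p^*)'\|\le CK^{1-s}$. By (13), $\|p^*\circ\Gamma-p^*\|\le C\eta K^{-s}$. Proposition 1(a) now applies to $d=p^*\circ\Gamma-h$ with $\rho=K^{-s}$. □

We first pass from an estimator of $h$ to an estimator of $\tau$. Fix integers $t_0<t_1$. Take the tails $X_1,\dots,X_{t_0}$ and $X_{t_1+1},\dots,X_n$ as the two samples, and let $\hat h$ be any estimator of $h$ computed from them.

Let $\hat p$ be the $L_2$ projection of $\hat h$ on $\mathcal P$. If $\sum|\eta\hat p_j|$ exceeds $\min(1/2,\bar\eta^{1/2})$, delete terms of $\hat p$, from the highest frequency down, until it does not. Define

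$$\hat\pi_t\propto\prod_{t_0<i\le t}\{1+\eta\hat p(\mathbb F(X_i))\}^{-1}\quad(t_0\le t\le t_1),\qquad\hat\tau=\sum_tt\,\hat\pi_t .\tag{16}$$

This estimator is determined by the data, $q$, $t_0$, $t_1$ and the product $\eta\hat h$. The value of $\eta$ itself is not needed.

PROPOSITION 2. *Under Assumptions 1–3, suppose that $cn\le t_0\le\tau-m$ and $\tau+m\le t_1\le(1-c)n$. Then both $\Delta(\hat\tau)$ and $\|h\|^2E(\hat\tau-\tau^*)^2/R$ are at most*
$$(2+o(1))\,E\|\hat h-h\|^2+\varepsilon_n .$$

PROOF. Condition on tails for which $\mathcal E$ holds. No term of $\hat p$ is then deleted. With the origin moved to $\tau$, we have $\hat\tau-\tau=T_I(\psi_{\hat p\circ\Gamma})$, where $I=[t_0-\tau,t_1-\tau]$. The observations that enter $T_I$ are independent of the tails.

By Lemmas 1 and 2, the conditional regret equals $\|Y(\hat p\circ\Gamma)-Y(h)\|_2^2$, up to a negligible term. Projection on $\mathcal P$ does not increase the distance to $p^*$. Hence (10) and (12) give
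$$\|Y(\hat p\circ\Gamma)-Y(h)\|_2\le(\sqrt2+o(1))\|\hat h-h\|+Cq^4K^{-s}.$$
Square this, using $(x+y)^2\le(1+1/q)x^2+(1+q)y^2$, and take expectations. Since $q^9K^{-2s}=N^{-s+o(1)}$, the first claim follows.

The second follows from the same bound, because $\eta^2\|\tau^*-\tau-T_m(\psi_h)\|_2$ is negligible. □

The converse applies to every estimator of $\tau$. Some averaging over $\tau$ is necessary, since a constant estimator is perfect at one point. Fix $\theta\in(0,1)$ and put
$$I_n=\{\tau:|\tau/n-\theta|\le1/\log N\},$$
$$n_0^\pm=\lceil n(\theta\pm2/\log N)\rceil,\qquad n_1^\pm=\lceil n(1-\theta\pm2/\log N)\rceil .$$

We use the theorem of Kirszbraun (1934) in the following form. Let $z_k$ and $p_k$ be finitely many points in two Euclidean spaces, with $\|p_k-p_l\|\le\Lambda|z_k-z_l|$ for all $k,l$. Then, for every $z$, some $p$ satisfies $\|p-p_k\|\le\Lambda|z-z_k|$ for all $k$.

PROPOSITION 3. *Let Assumption 2 hold. From any estimator $\hat\tau$, and the values of $n,\eta,\theta,A$, one can construct an estimator $\hat h$ based on samples of sizes $n_0^+$ and $n_1^+$ from $F$ and $G$ with the following property. For all $F$ and $h$ satisfying Assumption 1,*
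$$\frac1{|I_n|}\sum_{\tau\in I_n}\Delta(\hat\tau)\ \ge\ (2-o(1))\,E\|\hat h-h\|^2-\varepsilon_n .$$

PROOF. By convexity of the loss, we may assume that $\hat\tau$ is nonrandomized with values in $[0,n]$, and we may allow $\hat h$ to be randomized. Take $q=\lfloor\log N\rfloor$ and put $a=\|h\|R^{-1/2}$.

Let $\tau^\circ$ be the posterior mean for the uniform prior on $I_n$ when $F$ and $G$ are known. Then
$$\sum_{\tau\in I_n}E_\tau(\hat\tau-\tau)^2=\sum_{\tau\in I_n}\big\{E_\tau(\tau^\circ-\tau)^2+E_\tau(\hat\tau-\tau^\circ)^2\big\}.$$
On the right, keep only the set $I'$ of those $\tau$ for which $[\tau-m,\tau+m]\subset I_n$. It forms a fraction $1-O(q^3/N)$ of $I_n$. For $\tau\in I'$, Lemma 1 lets us replace $\tau^\circ-\tau$ by $T_m(\psi_h)$, computed from the $2m$ observations around $\tau$. The average regret is therefore at least $(1-o(1))\Delta^\circ-Cq^3/N$, where

$$\Delta^\circ=\frac{a^2}{|I'|}\sum_{\tau\in I'}E_\tau\{\hat\tau-\tau-T_m(\psi_h)\}^2 .$$

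It suffices to construct $\hat h$ with $E\|\hat h-h\|^2\le(\frac12+o(1))\Delta^\circ+\varepsilon_n$.

To do so, we run $\hat\tau$ on many artificial sequences. Put $B=\lfloor n/(m\log N)\rfloor$, so that $B\ge cN/q^3$. From the two samples set aside $B$ disjoint blocks. Each consists of $m$ observations from $F$ followed by $m$ from $G$. Call the remaining observations the base, and compute $\Gamma$, $\mathcal P$ and $\mathcal E$ from the base.

Draw $\tau$ uniformly from $I'$. For $l=1,\dots,B$, form a sequence $X^{(l)}$ from $\tau-m$ base observations with law $F$, then block $l$, and then $n-\tau-m$ base observations with law $G$. The base is large enough for this, and the same base observations are used for every $l$. Given $\tau$, each $X^{(l)}$ follows the change point model.

Equip $\mathbb R^B$ with the norm $|z|^2=B^{-1}\sum z_l^2$. Let $\hat z$ have coordinates $\hat\tau(X^{(l)})-\tau$. Let $z^\circ$ and $z(p)$ list the values of $T_m(\psi_h)$ and $T_m(\psi_{p\circ\Gamma})$ on the blocks. The vectors $\hat z$ and $z(p)$ are observable, and

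$$a^2E|\hat z-z^\circ|^2=\Delta^\circ .\tag{17}$$

The set $\mathcal P$ is a translate of a nonrandom bounded set of dimension at most $K$. Translating a fixed net gives a $K^{-1}$-net $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\le CqK$.

For i.i.d. nonnegative $\xi_l$, the inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, and Markov's inequality give
$$P\Big\{B^{-1}\sum\xi_l\le(1-q^{-1})E\xi_1\Big\}\le\exp\Big\{-\frac{B(E\xi_1)^2}{2q^2E\xi_1^2}\Big\}.$$
Given a base in $\mathcal E$, apply this to $\xi_l=\{z_l(p)-z_l(\tilde p)\}^2$, for distinct $p,\tilde p\in\mathcal N$. By (10) and (11), the bound is at most
$$\exp\{-cN/(q^{21}K)\}\le\exp(-cKJ^4/q^{21}).$$
This remains negligible after summation over all pairs. Outside an event of negligible probability, therefore, $\mathcal E$ holds and

$$\Lambda:=\max_{p\ne\tilde p\in\mathcal N}\frac{\|p-\tilde p\|}{|z(p)-z(\tilde p)|}\le(1+o(1))\frac a{\sqrt2}.\tag{18}$$

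The number $\Lambda$ is observable. If it is finite, Kirszbraun's theorem provides an $f\in\operatorname{span}(\varphi_1,\dots,\varphi_K)$ with
$$\|f-p\|\le\Lambda|\hat z-z(p)|\quad\text{for all }p\in\mathcal N .$$
Choose the one of least norm, and let $\hat h$ be its projection on the ball of radius $A$, which contains $h$. If $\Lambda=\infty$, put $\hat h=0$.

Let $p^\circ\in\mathcal N$ be nearest to $p^*$. When $\mathcal E$ and (18) hold,
$$\|\hat h-h\|\le(1+o(1))\frac a{\sqrt2}\big(|\hat z-z^\circ|+|z^\circ-z(p^\circ)|\big)+CK^{-s}.$$
The point $p^\circ$ does not depend on the blocks. So (10) and (12) give
$$a^2E\{|z^\circ-z(p^\circ)|^2;\mathcal E\}\le Cq^8K^{-2s}.$$
On the exceptional event the loss is at most $4A^2$. Squaring as in Proposition 2 and using (17) completes the proof. □

Let $\mathcal H$ be any nonempty subset of $\mathcal S$. Let $\mathcal R_n^\pm(\mathcal H)$ be the minimax value of $E\|\hat h-h\|^2$ over continuous $F$ and $h\in\mathcal H$, for samples of sizes $n_0^\pm$ and $n_1^\pm$. Apply Proposition 3, and Proposition 2 with $t_0=n_0^-$ and $t_1=n-n_1^-$. We obtain

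$$(2-o(1))\mathcal R_n^+(\mathcal H)-\varepsilon_n\ \le\ \inf_{\hat\tau}\sup_{F,\ h\in\mathcal H,\ \tau\in I_n}\Delta(\hat\tau)\ \le\ (2+o(1))\mathcal R_n^-(\mathcal H)+\varepsilon_n .\tag{19}$$

No convexity or symmetry of $\mathcal H$ is required. Because of the remainder $\varepsilon_n$, (19) does not determine the regret for classes in which $h$ can be estimated at a nearly parametric rate.

**5. Unknown smoothness.** The class $\mathcal H(\beta,L)$ lies in $\mathcal S$ with $s=\min(\beta,1)$ and $A^2=1+L$. Put
$$\sigma^2=\frac1{N\theta(1-\theta)},\qquad k=\Big\{\frac{L(\beta+1)(2\beta+1)}{\beta\sigma^2}\Big\}^{1/(2\beta+1)} .$$
Then $r_n=\sigma^2k\beta/(\beta+1)$. Since $\beta>1/2$, we have $J=o(k)$, $k=o(K)$, $k\sigma\to0$ and $\varepsilon_n=o(r_n)$.

We first estimate $h$ from two samples of sizes $n_0$ and $n_1$. Reserve $\lfloor n_i/q\rfloor$ observations of each sample. Compute the rank statistics $y_j$ from the unreserved parts and $y_j'$ from the reserved parts. For $\beta'$ and $\log k'$ in $\{1/q,2/q,\dots,q\}$, let
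$$\lambda_j=1\quad(j\le J),\qquad\lambda_j=\{1-(j/k')^{\beta'}\}_+\quad(j>J),$$
$$\hat h_\lambda=\eta^{-1}\sum_{j\le K}\lambda_jy_j\varphi_j .$$
Among these $q^4$ candidates, let $\hat h$ be the closest to $\eta^{-1}\sum_{j\le K}y_j'\varphi_j$. Given $q$, the product $\eta\hat h$ does not depend on $\eta$.

The weights are Pinsker's. Adaptive attainment of his bound goes back to Efromovich and Pinsker (1984).

LEMMA 5. *If $n_0/n\to\theta$ and $n_1/n\to1-\theta$, then $E\|\hat h-h\|^2\le(1+o(1))r_n$, uniformly over continuous $F$ and $h\in\mathcal H(\beta,L)$.*

PROOF. Put $\bar h=\sum_{j\le K}h_j\varphi_j$. Consider either pair of subsamples, with sizes $l_0,l_1\ge cn/q$, and let $y=\sum_{j\le K}y_j\varphi_j$ be computed from it. We claim that $y/\eta=\bar h+\xi+\zeta$, where

$$E\xi=0,\qquad E\langle p,\xi\rangle^2\le\frac{1+o(1)}{\eta^2}\Big(\frac1{l_0}+\frac1{l_1}\Big),\qquad E\|\zeta\|^2\le CK^{-2s},\tag{20}$$

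uniformly over unit vectors $p\in\operatorname{span}(\varphi_1,\dots,\varphi_K)$.

Let $f=p(1+\eta\bar h)$. This is a cosine polynomial of degree at most $2K$, with $\|f\|\le1+C\eta$ and $\int f=\eta\langle p,\bar h\rangle$. We have
$$E(\langle p,y\rangle\mid\Gamma)=\int f\circ\Gamma+\eta\langle p\circ\Gamma,\ h-\bar h\circ\Gamma\rangle .$$
The integral $\int f\circ\Gamma$ is the sum of the values $f(i/l_0)$, $0\le i\le l_0$, weighted by the uniform spacings. Put $\Gamma_0(u)=\lfloor(l_0+1)u\rfloor/l_0$ for $u<1$, so that $|\Gamma_0(u)-u|\le1/l_0$. The Dirichlet moment formulas give
$$E\int f\circ\Gamma=\int f\circ\Gamma_0,\qquad\operatorname{Var}\int f\circ\Gamma\le\frac{\|f\circ\Gamma_0\|^2}{l_0+2}.$$

Define $\xi$ and $\zeta$ by the following expressions, which are linear in $p$:
$$\eta\langle p,\xi\rangle=\big\{\langle p,y\rangle-E(\langle p,y\rangle\mid\Gamma)\big\}+\int(f\circ\Gamma-f\circ\Gamma_0),$$
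$$\langle p,\zeta\rangle=\langle p\circ\Gamma,\ h-\bar h\circ\Gamma\rangle+\eta^{-1}\int(f\circ\Gamma_0-f).$$
Let $\nu=\sup_u|\Gamma(u)-u|$. By the DKW inequality, $E(K\nu)^4\le CK^4/l_0^2\to0$.

The two terms of $\eta\langle p,\xi\rangle$ are centered and uncorrelated. By (13), their variances are at most $(1+C\eta)E(1+CK\nu)^2/l_1$ and $(1+o(1))/l_0$. Again by (13),
$$\|\zeta\|\le C(1+K\nu)^2K^{-s}+CK/(\eta l_0).$$
The last term is $O(1/K)$. This proves (20).

Choose a grid point with $\beta'\ge\beta$, $\beta'\to\beta$ and $k'/k\to1$, and let $\lambda$ be its weights. Since $\sum_{j\le J}h_j^2\ge1-o(1)$, we have $\sum_{j>J}j^{2\beta}h_j^2\le L+o(1)$. Therefore
$$\sum(1-\lambda_j)^2h_j^2+\sigma^2\sum\lambda_j^2\le(1+o(1))\Big\{Lk^{-2\beta}+\frac{2\beta^2\sigma^2k}{(\beta+1)(2\beta+1)}\Big\}=(1+o(1))r_n .$$
By (20), $E\|\hat h_\lambda-h\|^2\le(1+o(1))r_n$.

Let $\xi'$ and $\zeta'$ belong to the reserved parts. The choice of $\hat h$ implies
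$$\|\hat h-\bar h\|^2-\|\hat h_\lambda-\bar h\|^2\le2\langle\xi'+\zeta',\ \hat h-\hat h_\lambda\rangle .$$
Hence $\|\hat h-\bar h\|\le\|\hat h_\lambda-\bar h\|+2Q+2\|\zeta'\|$. Here $Q$ is the maximum of $|\langle\xi',p\rangle|$ over the unit vectors $p$ that point from $\hat h_\lambda$ to another candidate. These vectors are independent of $\xi'$. By (20), $EQ^2\le Cq^5/N=o(r_n)$. Since $\|\bar h-h\|^2$ and $E\|\zeta'\|^2$ are also $o(r_n)$, the lemma follows. □

It remains to choose $q$, $t_0$ and $t_1$ from the data. We use a preliminary estimator of the Carlstein–Dümbgen type. Let $\tilde\tau$ maximize
$$D_t=\sup_x\Big|\sum_{i\le t}1\{X_i\le x\}-\frac tn\sum_{i\le n}1\{X_i\le x\}\Big| .$$
As in Ritov (1990), the preliminary estimate is rounded to a grid. We shift the grid at random so that the rounding does not affect the second-order term. Let $U$ and $U'$ be independent and uniform on $[0,1]$, and put

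$$q=\lfloor\log(D_{\tilde\tau}^2/n)+U\rfloor,\qquad\tilde\theta=\frac{\lfloor q\tilde\tau/n+U'\rfloor-U'}q,$$
$$t_0=\lfloor n(\tilde\theta-2/q)\rfloor,\qquad t_1=\lceil n(\tilde\theta+2/q)\rceil .$$

Let $\hat\tau_{\rm ad}$ be the estimator (16) with these values and with $\hat h$ from Lemma 5. If the construction is undefined, for example because $K\le J$ or a subsample is empty, put $\hat\tau_{\rm ad}=\tilde\tau$.

The estimator is a function of the ranks and $(U,U')$ alone. Its tuning sequences were chosen to simplify the proofs, and we make no claim about moderate samples.

PROPOSITION 4. *Let Assumption 2 hold, and fix $\theta\in(0,1)$, $\beta>1/2$ and $L>0$. With suprema over continuous $F$, $h\in\mathcal H(\beta,L)$ and $\tau\in I_n$,*
$$\sup\Delta(\hat\tau_{\rm ad})=(2+o(1))r_n,\qquad\inf_{\hat\tau}\sup\Delta(\hat\tau)=(2+o(1))r_n .$$
*The infimum is over all estimators, including those that use $\eta,\theta,\beta$ and $L$.*

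PROOF. We start with the upper bound. The set $\mathcal S$ is compact in $L_2$ and does not contain 0. Hence
$$\|F-G\|_\infty=\eta\sup_u\Big|\int_0^uh\Big|\asymp\eta .$$
Replacing the indicators in $D_t$ by their expectations gives
$$\bar D_t=\|F-G\|_\infty\min(t,\tau)\{n-\max(t,\tau)\}/n .$$

For either segment of the sample, let $M_t$ be the supremum over $x$ of the absolute centered sum of its first $t$ indicators. Then $\exp(M_t^2/n)$ is a submartingale, with mean at most 3 by the DKW inequality. Doob's inequality shows that, outside an event of negligible probability,
$$\max_t|D_t-\bar D_t|\le n^{1/2}\log N.$$
The function $\bar D_t$ peaks at $\tau$, with slopes of order $\eta$, and $\bar D_\tau^2/n\asymp N$. Outside the same event, therefore,

$$|\tilde\tau-\tau|/n+|\log(D_{\tilde\tau}^2/\bar D_\tau^2)|\le CN^{-1/2}\log N .\tag{21}$$

Fix $(U,U')$. At most four triples $(q,t_0,t_1)$ are compatible with (21), and they do not depend on the data. Each satisfies $q=\log N+O(1)$, $t_1-t_0=o(n)$ and the conditions of Proposition 2. By Lemma 5, for each of them the bound in Proposition 2 is at most $(2+o(1))r_n$.

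Only one triple is compatible with (21), unless $(U,U')$ lies in a set of probability $O(N^{-1/2}\log^2N)$. When there is only one, the conditional regret is at most $(2+o(1))r_n$.

Otherwise, summing the second bound of Proposition 2 over the triples gives
$$E\{(\hat\tau_{\rm ad}-\tau^*)^2\mid U,U'\}\le CRr_n.$$
By the triangle inequality, the conditional regret is then at most $Cr_n^{1/2}$. These values of $(U,U')$ contribute $O(r_n^{1/2}N^{-1/2}\log^2N)=o(r_n)$. The upper bound follows.

For the lower bound it suffices, by (19), to show that $\mathcal R_n^+(\mathcal H(\beta,L))\ge(1-o(1))r_n$. We follow the approach of Belitser and Levit (1995), with a submodel in which both distributions move.

Fix $\gamma\in(0,1/2)$; constants may now depend on $\gamma$. Let $\mathcal J=\{j:\gamma k\le j\le(1-\gamma)k\}$. For coefficients $|h_j|\le C\sigma$, put
$$w=\sum_{j\in\mathcal J}h_j\varphi_j,\qquad h=\varphi_1+w .$$
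Let $F$ have density $f=1-(1-\theta)\eta w$ on $[0,1]$. Then $G$ has density $f\cdot(1+\eta h\circ F)$. Since $k\sigma\to0$,
$$\|w\|_\infty\to0,\qquad\sup_x|F(x)-x|\le C\eta\sigma=o(1/k),$$
$$\|h'\|_\infty=o(k),\qquad\|\partial F/\partial h_j\|_\infty\le C\eta/k .$$

The score for $h_j$ of an observation from $F$ is
$$-(1-\theta)\eta\varphi_j/f=-\eta\{(1-\theta)\varphi_j+o(1)\}.$$
For an observation from $G$ it is
$$-\frac{(1-\theta)\eta\varphi_j}f+\eta\,\frac{\varphi_j(F)+h'(F)\,\partial F/\partial h_j}{1+\eta h(F)}=\eta\{\theta\varphi_j+o(1)\}.$$
The remainders are uniform. The total Fisher information for $h_j$ is thus
$$(1+o(1))N\{\theta(1-\theta)^2+(1-\theta)\theta^2\}=(1+o(1))\sigma^{-2}.$$

Take a symmetric, compactly supported $C^1$ density with variance 1 and Fisher information at most $1+\gamma$. A smooth truncation of the normal density, rescaled, will do. Let the variables $h_j/\sigma_j$, $j\in\mathcal J$, be independent with this density, where
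$$\sigma_j^2=(1-\gamma)\sigma^2\{(k/j)^\beta-1\}.$$

The van Trees inequality bounds the Bayes risk for a scalar parameter below by the reciprocal of the sum of the mean Fisher information and the information of the prior [Gill and Levit (1995)]. Apply it to each coordinate, conditionally on the others. The Bayes risk of any $\hat h$ is at least

$$\sum_{j\in\mathcal J}\Big\{\frac{1+o(1)}{\sigma^2}+\frac{1+\gamma}{\sigma_j^2}\Big\}^{-1}\ge\frac{1-\gamma}{1+\gamma}\,\sigma^2\sum_{j\in\mathcal J}\{1-(j/k)^\beta\}.\tag{22}$$

The sum $\sum_{j\in\mathcal J}j^{2\beta}h_j^2$ has mean at most $(1-\gamma+o(1))L$, and its terms are $O(1/k)$. By Hoeffding's inequality, $h\notin\mathcal H(\beta,L)$ has prior probability at most $e^{-ck}$. We may assume $\|\hat h\|\le A$, so this event contributes $o(r_n)$ to the Bayes risk.

Divide (22) by $r_n$, and let $n\to\infty$ and then $\gamma\to0$. The right side tends to 1, which proves the lower bound. □

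Averaging $\hat\tau_{\rm ad}$ over $(U,U')$ cannot increase its risk. Proposition 4 therefore also holds for a nonrandomized rank estimator.

Finally, we drop Assumption 1 and return to the regular families of Ritov (1990). Their scores may be unbounded and have no smoothness.

ASSUMPTION 4. $F$ is fixed and continuous. For some nonzero $h\in L_2[0,1]$, the distributions $G=G_n$ satisfy
$$\int\Big\{\sqrt{dG}-\sqrt{dF}-\tfrac12\eta\,(h\circ F)\sqrt{dF}\Big\}^2=o(\eta^2).$$

PROPOSITION 5. *Under Assumptions 2–4, the weights $\hat\pi$ that define $\hat\tau_{\rm ad}$, extended by zero, satisfy*
$$\sum_t(1+\eta^2|t-\tau|)\,|\hat\pi_t-\pi_t^*|\to_p0 .$$
*In particular, $\eta^2(\hat\tau_{\rm ad}-\tau^*)\to_p0$.*

PROOF. Assumption 4 implies that $\langle h,1\rangle=0$ and

$$dG=(1+\eta\,h^{(n)}\circ F)\,dF+d\mu_n,\qquad d\mu_n=(\sqrt{dG}-\sqrt{dF})^2,\tag{23}$$

where $\|h^{(n)}-h\|\to0$ and $\mu_n$ has mass $O(\eta^2)$. Thus $\|F-G\|_\infty\asymp\eta$, and (21) still holds. It is therefore enough to treat one nonrandom triple $(q,t_0,t_1)$, conditionally on tails in $\mathcal E$. The bounds (14) and (15) did not use Assumption 1.

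By (15) and (23),
$$y_j/\eta=\langle h^{(n)},\varphi_j\rangle+O(\eta)+O(jqN^{-1/2}).$$
For fixed $j$, the sum $|y_1|+\dots+|y_j|$ is $O(\eta)$. So the $j$th term of $\hat p$ is not deleted, and $\hat p_j\to h_j$.

Let $p$ be the part of $\hat p$, after deletion, with frequencies at most $J$. Since $\sum|p_j|\le C\eta^{-1/2}$,
$$\|p\|^2=\sum_{j\le J}p_jy_j/\eta\le\|p\|(\|h\|+o(1))+C\eta^{1/2}.$$
Hence $\limsup\|p\|\le\|h\|$. With the convergence of the coefficients, this gives $\|p-h\|\to0$. Also $\|\hat p-p\|\le Cb$. By (14), the function $v=\hat p\circ\Gamma$ satisfies, uniformly on $\mathcal E$,
$$\|v-h\|\to0,\qquad\langle v,1\rangle=o(\eta),\qquad\eta\|v\|_\infty\to0 .$$

Put $\delta=\eta\|h\|$. Expanding the logarithm and using (23), we find that $-\int\psi_v\,dF$ and $\int\psi_v\,dG$ both equal $(1+o(1))\delta^2/2$. Since $dG\le2\,dF+2\,d\mu_n$, we also have $\int\psi_v^2\,d(F+G)=O(\eta^2)$. So Lemma 1 applies to $\psi_v$.

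Move the origin to $\tau$, and let $S_t^*$ be the true log-likelihood ratio. Fix $x$. Uniformly in $|t|\le x/\eta^2$, both $S_t(\psi_v)$ and $S_t^*$ equal

$$S_t(\eta\,h\circ F-\delta^2/2)+o_p(1).\tag{24}$$

To see this, suppose first that all observations in this window have law $F$. For $S_t(\psi_v)$, (24) then follows from Kolmogorov's inequality, since the summands differ by variables with mean and variance $o(\eta^2)$. For $S_t^*$ it is the usual likelihood expansion for partial sums [see Ritov (1990), Section 2]. Contiguity transfers both statements to the actual law.

The affinity $\alpha=\int\sqrt{dF\,dG}$ is at most $1-c\eta^2$. The process $e^{S_t^*/2}\alpha^{-|t|}$ is a martingale in each direction, so $\sup_t(S_t^*+c\eta^2|t|)=O_p(1)$. By (24), also $\max_{0\le t\le\eta^{-2}}|S_t^*|=O_p(1)$. Hence
$$\pi_t^*\le O_p(1)\,\eta^2e^{-c\eta^2|t|}$$
uniformly in $t$.

This bound and (3) show that the terms with $|t|>x/\eta^2$ contribute arbitrarily little, in probability, when $x$ is large. On $|t|\le x/\eta^2$, (24) shows that the ratio of the two unnormalized weights tends to 1 in probability, uniformly in $t$. Letting $n\to\infty$ and then $x\to\infty$ completes the proof. □
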